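# Unbiased Hierarchical Risk Estimation by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel's distribution-calibrated risk for hierarchical classification involves logarithms of unknown label probabilities. His main theorem states that, up to a constant that does not depend on the classifier, this risk is estimated without bias by harmonic numbers of waiting times. The earlier proofs that we know all quote a power series for the logarithm, and that series is the key expectation written in another form. We prove the theorem in full generality with no power series. We introduce one auxiliary count and condition it in two ways: the first gives the harmonic number by symmetry, and the second gives the integral that defines the logarithm. The same count also gives the exact bias of a finite-sample version of the estimator.

## 1 Introduction

In hierarchical classification, the labels form a tree, and the cost of a mistake depends on where the prediction lies relative to the truth. For example, calling a SPARROW a FINCH should cost less than calling it a TROUT. Dekel [2] measures this cost by a tree distance whose edge lengths are logarithms of ratios of label probabilities. These probabilities are unknown, so the loss cannot be evaluated even on a labeled example. The main theorem of [2], Theorem 1 there, shows that the part of the risk that depends on the classifier nevertheless has an unbiased estimator.

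The difficulty lies in a single identity. Let $h_n = 1 + \frac12 + \dots + \frac1n$, with $h_0=0$. If $A$ is the number of misses before the first hit, in independent trials that hit with probability $\theta\in(0,1]$, then

$$\mathbb{E}[h_A] = -\log\theta . \tag{1}$$

Several derivations of Eq. (1) are known. DeGroot [1] constructs unbiased estimators from Taylor coefficients, and Mendo [5] works out this construction for the logarithm. Montgomery-Smith and Schürmann [7], whom Dekel follows, sum against the distribution of $A$ and quote the generating function $\sum_n h_n\alpha^n = -\log(1-\alpha)/(1-\alpha)$. The simplest derivation that we know, for which see van Opheusden, Acerbi and Ma [8, Appendix A.1], uses tail probabilities:

$$\mathbb{E}[h_A] = \sum_{j\ge1}\frac{\Pr(A\ge j)}{j} = \sum_{j\ge1}\frac{(1-\theta)^j}{j} = -\log\theta . \tag{2}$$

The first two equalities only rewrite the expectation. It is evaluated in the third, by quoting Mercator's series, which is therefore equivalent to the claim being proved.

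Can the expectation be found without a series? We show that it can, starting from two elementary facts. The first of $j$ independent uniform numbers is the smallest with probability $1/j$, and the mean wait for an event of probability $t$ is $1/t$. We exhibit one random variable whose mean is $\mathbb{E}[h_A]$ by the first fact and $\int_\theta^1 dt/t$ by the second.

The idea comes from the theory of records. Feller [3, Sec. I.5] uses the same symmetry to show that the wait until the first observation of a sequence is beaten has infinite mean. Our variable is that waiting time, set to zero when the first observation is at most $\theta$. A related idea underlies the method of Huber and Schott [4], which estimates $-\log\theta$ by counting the uniform shrinking steps that stay above $\theta$. Our contribution is the use of Feller's waiting time to prove Eq. (1), which we have not seen elsewhere.

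Sec. 2 fixes the notation, and Sec. 3 proves the theorem. Sec. 4 applies the same argument to a finite sample. Sec. 5 explains in what sense the proof is simpler than its predecessors.

## 2 Problem Setting

We work in the setting of [2]. The labels form a finite rooted tree with node set $\mathcal{U}$ and leaf set $\mathcal{Y}$. Write $\tau(u)$ for the set of descendants of $u$, including $u$ itself, and $\lambda(u,y)$ for the lowest common ancestor of $u$ and $y$.

Let $\mathcal{X}$ be an instance space, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent draws from a distribution on $\mathcal{X}\times\mathcal{Y}$. Put $p(u)=\Pr(Y\in\tau(u))$. As in [2], we assume that $p(u)>0$ for every label $u$.

A *classifier* is a fixed measurable function $f:\mathcal{X}\to\mathcal{U}$. Predicting $u$ when the truth is $y$ incurs the *calibrated loss*

$$\ell(u,y) = 2\log p(\lambda(u,y)) - \log p(u) - \log p(y),$$

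and the *risk* of $f$ is $\mathcal{R}(f)=\mathbb{E}[\ell(f(X),Y)]$. The last term of the loss contributes the entropy $H(Y)=\mathbb{E}[-\log p(Y)]$, whatever the classifier. Removing it leaves the *augmented risk*

$$\bar{\mathcal{R}}(f) = \mathcal{R}(f)-H(Y) = \mathbb{E}\big[\,2\log p(\lambda(f(X),Y)) - \log p(f(X))\,\big]. \tag{3}$$

For completeness, we verify the mean waiting time. Let $W$ be the number of independent trials up to and including the first occurrence of an event of probability $t>0$. Conditioning on the first trial shows that $w_n=\mathbb{E}[\min(W,n)]$ satisfies $w_n=1+(1-t)w_{n-1}$, with $w_0=0$. By induction, and then letting $n\to\infty$,

$$\mathbb{E}[\min(W,n)] = \frac{1-(1-t)^n}{t} \qquad\text{and}\qquad \mathbb{E}[W]=\frac1t . \tag{4}$$

In particular, all of the waiting times below are almost surely finite.

## 3 A Double-Counting Proof of Unbiasedness

Dekel's estimator uses the first example to select two subtrees, and then waits for a later label to fall in each. Formally,

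$$
\begin{aligned}
A_1 &= \min\{j\ge1 : Y_{1+j}\in\tau(f(X_1))\}-1,\\
B_1 &= \min\{j\ge1 : Y_{1+j}\in\tau(\lambda(f(X_1),Y_1))\}-1,
\end{aligned}
$$

and the estimator is $L_1=h_{A_1}-2h_{B_1}$.

**Theorem 1** (Dekel [2]). *For every classifier $f$, we have $\mathbb{E}[L_1]=\bar{\mathcal{R}}(f)$.*

*Proof.* We first prove Eq. (1). It concerns only the distribution of $A$, so we may generate the trials from independent uniform scores $V_1,V_2,\ldots$ in $[0,1]$, calling trial $j$ a hit when $V_j\le\theta$. Define

$$Z = \#\{\,j\ge1 \;:\; \theta<V_1=\min(V_1,\dots,V_j)\,\}.$$

*Condition on $A$.* No index $j>A$ is counted, because $V_{A+1}\le\theta$. The scores $V_1,\dots,V_A$ are independent and uniform on $(\theta,1]$, so by symmetry each $j\le A$ is counted with probability $1/j$. The conditional mean of $Z$ is therefore $h_A$.

*Condition instead on $V_1=t$.* If $t\le\theta$, then $Z=0$. Otherwise, $Z$ is the number of further draws needed to get a score below $t$, which has mean $1/t$. Hence

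$$\mathbb{E}[h_A] \;=\; \mathbb{E}[Z] \;=\; \int_\theta^1\frac{dt}{t} \;=\; -\log\theta .$$

Now condition on $(X_1,Y_1)$, which is independent of the later labels. Then $A_1$ and $B_1$ each count the misses before a first hit, with hit probabilities $p(f(X_1))$ and $p(\lambda(f(X_1),Y_1))$ respectively. Applying Eq. (1) to each gives

$$\mathbb{E}[L_1\mid X_1,Y_1] = 2\log p(\lambda(f(X_1),Y_1)) - \log p(f(X_1)).$$

Both $h_{A_1}$ and $h_{B_1}$ are integrable, since $p$ takes finitely many values, all positive. Taking expectations gives the right-hand side of Eq. (3). $\square$

In words, $Z$ is the length of time for which an opening miss remains the lowest score. For example, if $\theta=0.2$ and the scores begin $0.5,\,0.9,\,0.7,\,0.4,\,0.8,\,0.1$, then $A=5$ and $Z=3$. The scores appear only in the proof, and the estimator is unchanged.

## 4 Truncating the Estimator to a Finite Sample

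With only $m\ge2$ examples, the sample may end before the waits do. Dekel treats this event as a failure and conditions on its absence. Our proof also handles the alternative of cutting both waits off at the end of the sample. Define

$$\tilde L = h_{\min(A_1,\,m-1)} - 2h_{\min(B_1,\,m-1)},$$

which can always be computed from the first $m$ examples. Let $\beta$ be the smallest value of $p(u)$ among the labels $u$ that $f$ predicts with positive probability, and put

$$\delta(\theta)=\int_\theta^1\frac{(1-t)^{m-1}}{t}\,dt .$$

**Theorem 2.** *The bias of $\tilde L$ is*

$$\mathbb{E}[\tilde L]-\bar{\mathcal{R}}(f) = \mathbb{E}\big[\,2\delta\big(p(\lambda(f(X),Y))\big)-\delta\big(p(f(X))\big)\,\big],$$

*and its absolute value is at most $(1-\beta)^m/(m\beta)$.*

*Proof.* The indices counted by $Z$ form an initial segment of the positive integers, so $\min(Z,m-1)$ counts those that are at most $m-1$. The same two conditionings, now with the first formula in Eq. (4), give

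$$\mathbb{E}\big[h_{\min(A,m-1)}\big] = \mathbb{E}[\min(Z,m-1)] = \int_\theta^1\frac{1-(1-t)^{m-1}}{t}\,dt = -\log\theta-\delta(\theta).$$

Applying this to $A_1$ and $B_1$, conditionally on $(X_1,Y_1)$, proves the formula for the bias.

The function $\delta$ is nonnegative and decreasing, and $p(\lambda(f(X),Y))\ge p(f(X))\ge\beta$ almost surely. The quantity inside the expectation thus has the form $2b-a$ with $0\le b\le a\le\delta(\beta)$. It follows that

$$|2b-a|\le a\le\delta(\beta)\le\frac1\beta\int_\beta^1(1-t)^{m-1}\,dt=\frac{(1-\beta)^m}{m\beta}. \qquad\square$$

At $\beta=0.01$ and $m=2500$, the values used for illustration in [2], this bound is below $10^{-12}$. The remainder $\delta$ itself is known. Written as a series, it also describes the bias of the harmonic entropy estimator [6, Proposition II.2].

## 5 Discussion

We proved Dekel's theorem under its original assumptions and without using any result from the references. The proof never computes the distribution of $A$, and the only property of the logarithm that it needs is the definition $-\log\theta=\int_\theta^1dt/t$.

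The closest competitor is Eq. (2). Completed from the same starting point in the usual way, that argument has six steps:

1. Expand $h_A$ as an infinite sum of indicators and exchange the sum with the expectation.
2. Compute the tail probabilities of $A$.
3. Write $(1-\theta)^j/j$ as $\int_\theta^1(1-t)^{j-1}dt$.
4. Exchange the infinite sum with the integral.
5. Sum the geometric series to $1/t$.
6. Integrate $1/t$.

Our proof keeps the last two steps, with the fifth appearing as a mean waiting time. It replaces the first four with the definition of $Z$ and one appeal to symmetry, and it can be read as a probabilistic shortcut through this classical calculation. Mercator's series and the harmonic generating function on $[0,1)$ become consequences, obtained by writing out the left-hand side of Eq. (1).

The saving is in calculation and prerequisites. A reader who takes Mercator's series as given will still find Eq. (2) shorter on the page. Our claim of simplicity concerns proofs that evaluate the expectation themselves.
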